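# Learning LWF Chain Graphs: A Markov Blanket Refinement Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Javidian, Valtorta and Jamshidi learn an LWF chain graph with $n$ vertices and $m$ edges from its Markov blankets using $O(n^2+mn+nb2^b)$ conditional independence tests, where $b$ is the largest blanket size. Under the same assumptions, we remove the exponential dependence on $b$. Our first algorithm uses $O(n^2+mb+n\Delta2^\Delta)$ tests, where $\Delta\le b$ is the maximum degree. The best previous degree bound that we know of is $O(n^{\Delta+2})$. Our second algorithm uses $O(3^\kappa n^5)$ tests, where $\kappa\le\Delta$ is the maximum pairwise connectivity of the skeleton. Conversely, for every undirected graph $H$, learning the chain graphs whose skeleton is contained in $H$ requires $\Omega(2^{\kappa(H)})$ tests. Hence, for any class of skeletons closed under edge deletion, polynomially many tests suffice if and only if $\kappa=O(\log n)$ on the class.

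## 1 INTRODUCTION

A graphical model records the conditional independence (CI) relations of a distribution as separations in a graph. Chain graphs (CGs) under the LWF interpretation (Lauritzen and Wermuth, 1989; Frydenberg, 1990) allow directed and undirected edges together, so they include both Bayesian networks and Markov networks. A constraint-based learner reconstructs such a graph from CI tests, and the number of tests is the usual measure of its cost.

Javidian et al. (2020a) showed that the Markov blanket of a vertex in an LWF CG consists of its parents, children, neighbors and complex-spouses, and that standard blanket algorithms recover it. These results lead to their learning guarantee: under faithfulness, the algorithm MbLWF finds the Markov equivalence class with $O(n^2+mn+nb2^b)$ tests.

Blankets in CGs can be large even when the graph is very sparse. All parents of a chain component lie in each other's blankets, so a CG whose skeleton is a tree of maximum degree three can have $b=n/2$. PC-type search has the alternative bound $O(n^{\Delta+2})$ (Javidian et al., 2020b), which is polynomial only for bounded degree.

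We start from the same blankets and refine them. One separating set for one pair of complex-spouses reveals a smaller ancestral set, in which the blankets shrink. It therefore suffices to find the easiest such pair at each step. Our contributions are the following.

(1) We give a refinement procedure that recovers the skeleton and the minimal complexes together (Section 4).

(2) We learn every LWF CG with $O(n^2+mb+n\Delta2^\Delta)$ tests (Theorem 4). This bound is never worse than that of MbLWF. As a function of $n$ and $\Delta$, it is optimal up to a constant factor when $\Delta$ is bounded or $\Delta\ge\log_2n$, and up to a factor $O(\log n)$ always.

(3) We learn every LWF CG with $O(3^\kappa n^5)$ tests (Theorem 6). Degrees, blankets and smallest separating sets may all have linear size while $\kappa\le3$.

(4) We prove a lower bound of order $2^{\kappa(H)}$ inside every undirected graph $H$ (Theorem 9). Together with (3), this determines which classes of skeletons closed under edge deletion can be learned with polynomially many tests (Corollary 10).

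Neither algorithm needs to know $\Delta$ or $\kappa$. After the initial blankets have been found, no test conditions on more than $b$ variables.

## 2 RELATED WORK

**Learning LWF Chain Graphs.** Earlier methods use exhaustive separator search (Studený, 1997), decomposition (Ma et al., 2008), search over equivalence classes (Peña et al., 2014), or integer programming (Kook and Mogensen, 2026). Meek and Sadeghi (2026) extend the FCI strategy to a family of mixed graphs containing the LWF CGs. The closest guarantees to ours are the two bounds of Javidian et al. (2020a,b) quoted above. We know of no earlier bound of the form $f(\Delta)n^{O(1)}$ or $f(\kappa)n^{O(1)}$ for LWF CGs.

**Test Complexity for Bayesian and Markov Networks.** For directed acyclic graphs (DAGs) of in-degree $d$, Mokhtarian et al. (2021, 2025) obtain $O(n^2+nd^22^d)$ tests by eliminating vertices and updating blankets. Franquesa Monés et al. (2026) obtain $n^{O(s)}$ tests, where $s$ is the largest undirected clique size in the essential graph. Theorem 9 shows that neither bound extends to LWF CGs. Korhonen et al. (2024) show that $\kappa$ determines the size of the conditioning sets needed to learn a Markov network. For LWF CGs, we show that it governs the number of tests, even when their size is unrestricted.

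**Ideas Used Here.** Updating blankets after a removal comes from Mokhtarian et al. (2021). Testing whether an additional variable destroys an independence is the orientation test of Ma et al. (2008). It is used to find ancestral sets of DAGs by Shiragur et al. (2024) and Franquesa Monés et al. (2026), and is studied for mixed graphs by Meek and Sadeghi (2026). Lemma 2 is an LWF version of this idea. The stopping rule of Algorithm 2 is adapted from Korhonen et al. (2024). We also use clique separator decompositions (Tarjan, 1985; Leimer, 1993), the complete-boundary condition familiar from collapsibility (Asmussen and Edwards, 1983), and the standard branching for vertex cover (Cygan et al., 2015).

## 3 DEFINITIONS AND CONCEPTS

Let $G=(V,E)$ be a simple graph with directed and undirected edges, and put $n=|V|$ and $m=|E|$. A path or cycle is *partially directed* if it has at least one arrow and all its arrows point forward. We assume that $G$ is a *CG*, meaning that it has no partially directed cycle. Its *skeleton* is obtained by ignoring directions. Its *chain components* are the connected components formed by its undirected edges.

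The *boundary* $bd(u)$ consists of the parents of $u$ and its *neighbors*, the vertices joined to $u$ by an undirected edge. The *descendants* $de(u)$ are the vertices reached from $u$ by a partially directed path. A set $W$ is *ancestral* if $bd(u)\subseteq W$ for all $u\in W$. We write $An(X)$ for the smallest ancestral set containing $X$, and $G_W$ for the subgraph induced by $W$.

A *complex* is an induced subgraph $a\to v_1-\cdots-v_s\leftarrow a'$ with $s\ge1$. Its ends are *complex-spouses*, or simply *spouses*. Equivalently, spouses are nonadjacent vertices that both have a child in the same chain component. We use the following observation twice.

**(O)** An induced path with at least three vertices, whose two end edges are arrows pointing into its interior, contains a complex as a subpath.

To see this, take the first backward arrow on the path and the last forward arrow before it.

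For ancestral $W$, the *moral graph* $M_W$ joins the vertices that are adjacent or are spouses in $G_W$. If $X\subseteq W$ is also ancestral, then $M_X$ is a subgraph of $M_W$. Let $\mathbf{Mb}_W(u)$ be the set of vertices adjacent to $u$ in $M_W$. Then $\mathbf{Mb}(u)=\mathbf{Mb}_V(u)$ is the Markov blanket of Javidian et al. (2020a), and $b=\max_u|\mathbf{Mb}(u)|$. A vertex is *clean in $W$* if it has no spouse in $G_W$. All edges of $M_W$ at such a vertex belong to the skeleton.

Following Korhonen et al. (2024), the *maximum pairwise connectivity* $\kappa(H)$ of an undirected graph $H$ is the largest number of paths between two vertices whose interiors are nonempty and pairwise disjoint. For a CG it refers to the skeleton, and we write $\kappa=\kappa(G)$. With $\Delta$ the maximum degree of the skeleton,
$$\kappa\le\Delta\le b.$$

As in Javidian et al. (2020a), the distribution is Markov and faithful to $G$, and tests are answered correctly. Thus, for disjoint sets $X,Y,Z$,
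$$X\perp Y\mid Z\iff Z\text{ separates }X\text{ from }Y\text{ in }M_{An(X\cup Y\cup Z)}.$$
Unless stated otherwise, a test has single vertices for $X$ and $Y$. Its *order* is $|Z|$. To *learn* $G$ is to return a Markov equivalent CG.

A vertex set $A$ of an undirected graph is *prime* if $A\setminus S$ is connected or empty for every complete set $S$, including $S=\varnothing$. The maximal prime sets are the *atoms*. Every complete set is prime, and so lies in an atom.

We use three published results.

* **(F1)** Two CGs are Markov equivalent exactly when their skeletons and complexes agree (Frydenberg, 1990).
* **(F2)** Every CG has a Gaussian distribution that is Markov and faithful to it (Peña, 2011).
* **(F3)** An undirected graph on $n$ vertices has at most $n$ atoms. In polynomial time they can be found and arranged in an *atom tree*, in which the atoms containing any given vertex form a subtree (Leimer, 1993; Berry et al., 2014). For a disconnected graph, we join the trees of its components arbitrarily.

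## 4 MARKOV BLANKET REFINEMENT IN LWF CHAIN GRAPHS

We first record how blankets behave within ancestral sets.

**Lemma 1.** *Let $W$ be ancestral and let $u,v\in W$ be distinct.*

*(a) If $\mathbf{Mb}_W(u)\setminus\{v\}\subseteq Z\subseteq W\setminus\{u,v\}$, then $u\perp v\mid Z$ if and only if $v\notin\mathbf{Mb}_W(u)$.*

*(b) If $u,v$ are nonadjacent in $G$, then $u\perp v\mid Z$ for some $Z\subseteq\mathbf{Mb}_W(u)\setminus\{v\}$.*

**Proof.** (a) Put $X=An(Z\cup\{u,v\})\subseteq W$. If $v\notin\mathbf{Mb}_W(u)$, then $Z$ contains every vertex adjacent to $u$ in $M_X$, so it separates $u$ from $v$. Otherwise, $u,v$ are adjacent in $G$ or are both parents of a chain component $C\subseteq W$. In the latter case $Z$ contains a child of $u$ in $C$, so $C\subseteq X$. In both cases $uv$ is an edge of $M_X$.

(b) Put $X=An(\{u,v\})$. A chain component in $X$ with both $u$ and $v$ as parents would create a partially directed cycle. Hence $v\notin\mathbf{Mb}_X(u)$. Apply (a) in $X$ with $Z=\mathbf{Mb}_X(u)$. ∎

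**Example 1.** For $t\ge2$, take an undirected path $c_1-\cdots-c_{2t}$ and arrows $x_j\to c_j$ for all $j$. The $x_j$ are pairwise spouses, so $b=n/2$, although $\Delta=3$. In the ancestral set $\{x_1,\dots,x_{2t}\}$, all blankets are empty.

Now add vertices $u,v$ and the arrows $c_1\to u$, $x_j\to u$ for $j\le t$, and $x_j\to v$ for $j>t$. Only $u$ and $v$ can have degree above three, and every path between them uses the edge $c_t-c_{t+1}$. Thus $\kappa\le3$. However, $An(\{u,v\})=V$, and $M_V$ contains the $t$ paths $u-x_j-x_{t+j}-v$. Every separating set for $u,v$ therefore has at least $t=(n-2)/4$ vertices.

### 4.1 Layerings and the Split Operation

A *layering* is an ordered partition $(V_1,\dots,V_r)$ of $V$ into nonempty *blocks* such that every $W_i=V_1\cup\dots\cup V_i$ is ancestral. Put $W_0=\varnothing$. The *current blanket* of $u\in V_i$ is
$$B(u)=\mathbf{Mb}_{W_i}(u),$$
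and we call $u$ *clean* if it is clean in $W_i$. When a layering is refined, current blankets can only shrink, and clean vertices stay clean.

A *witness for $u$* is a triple $(u,v,Z)$ with $v\in B(u)$, $Z\subseteq B(u)\setminus\{v\}$ and $u\perp v\mid Z$. Adjacent vertices cannot be separated, so Lemma 1(b) shows that $u$ has a witness exactly when it is not clean. Given a witness with $u\in V_i$, we perform the following operation.

> **Split$(u,v,Z)$**
>
> 1. Compute $D=\{y\in V_i\setminus(Z\cup\{u,v\}):u\not\perp v\mid Z\cup\{y\}\}$.
> 2. Replace $V_i$ by the two blocks $V_i\setminus D$ and $D$, in this order.
> 3. For each $x\in V_i\setminus D$ with $B(x)\cap D\ne\varnothing$, put $B'=B(x)\setminus D$ and replace $B(x)$ by $\{y\in B':x\not\perp y\mid B'\setminus\{y\}\}$.

**Lemma 2.** *Split produces a layering with one more block, computes its current blankets, and removes $v$ from $B(u)$. A set $B(x)$ changes only if a child of $x$ leaves the block of $x$. Any sequence of Splits uses at most $n^2+mb$ tests in total, each of order at most $b$.*

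**Proof.** Put $X=An(Z\cup\{u,v\})$ and $X_y=An(X\cup\{y\})$. We claim that
$$D=\{y\in V_i:Z\text{ does not separate }u\text{ from }v\text{ in }M_{X_y}\}.\tag{1}$$

If $y\in X$, then $X_y=X$, and $y$ belongs to neither set. Suppose $y\notin X$, and let $C$ be its chain component. Then $C$ is disjoint from $X$ and has no child in $X_y$. In $M_{X_y}$, the outside vertices adjacent to $C$ are therefore its parents, which form a complete set. A shortest path from $u$ to $v$ avoiding $Z$ must then avoid $C$. So $Z$ separates $u$ from $v$ in $M_{X_y}$ exactly when $Z\cup\{y\}$ does. This proves (1).

Let $y\in D$, and let $y'\in W_i$ be a child or neighbor of $y$. Then $y'\in V_i$ because $W_{i-1}$ is ancestral. Also $X_y\subseteq X_{y'}$, so $y'\in D$ by (1). Hence $W'=W_i\setminus D$ is ancestral.

The vertices $u,v$ are spouses in $G_{W_i}$. Every chain component in $W_i$ having both as parents lies in $V_i$, and by (1) it lies in $D$. Thus $D\ne\varnothing$ and $v\notin\mathbf{Mb}_{W'}(u)$. The other new block contains $u$, so it is nonempty too.

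Only vertices $x\in V_i\setminus D$ can have a new current blanket. If $x$ has no child in $D$, then $W'$ contains its boundary, the chain components of its children in $W_i$, and the parents of those components. In this case $B(x)$ is unchanged and disjoint from $D$. If $x$ has a child in $D$, then Step 3 applies. It computes $\mathbf{Mb}_{W'}(x)$ by Lemma 1(a), because $\mathbf{Mb}_{W'}(x)\subseteq B'\subseteq W'$.

There are at most $n-1$ Splits, so Step 1 uses at most $n^2$ tests overall. Each update in Step 3 uses at most $b$ tests. Charge it to an arrow from $x$ into $D$. No arrow is charged twice, since its ends never share a block again. Finally, $|Z|\le b-1$ and $|B'|\le b$, which bounds the orders. ∎

Given a layering, define a CG $\widehat G$ as follows. For each $u$ and each $v\in B(u)$, include $v-u$ if they share a block, and $v\to u$ otherwise.

**Lemma 3.** *If every vertex is clean, then $\widehat G$ is Markov equivalent to $G$.*

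**Proof.** Each edge of $G$ is recorded by its endpoint in the later block, or by both endpoints if they share a block. Cleanness excludes all other edges. So the skeletons agree.

The interior of a complex of $G$ lies in one block $V_i$. Its ends lie in $W_i$ and are spouses in $G_{W_i}$. Since the vertices of $V_i$ are clean, both ends lie in $W_{i-1}$. The path is therefore a complex of $\widehat G$.

Conversely, a complex of $\widehat G$ has its interior in some $V_i$ and its ends in $W_{i-1}$. As $W_{i-1}$ is ancestral, its end edges point inward in $G$ as well. By (O), it contains a complex of $G$. This subpath is a complex of $\widehat G$ by the previous paragraph, so it must be the whole path. Now apply (F1). ∎

## 5 LEARNING LWF CGs VIA BLANKET REFINEMENT

Both algorithms have three phases.

**Phase 1: Initial blankets.** Find all sets $\mathbf{Mb}(u)$ and start with the layering $(V)$. By Lemma 1(a), the $\binom n2$ tests $u\perp v\mid V\setminus\{u,v\}$ suffice. Any sound blanket algorithm may be substituted, at its own cost.

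**Phase 2: Refinement.** Find witnesses and apply Split until every vertex is clean.

**Phase 3: Output.** Return $\widehat G$. This needs no tests.

The algorithms differ only in how they find witnesses. Fix an ordering of $V$ for breaking ties.

### 5.1 Refinement by Degree

Algorithm 1 marks a vertex once it has been certified clean. Let $L(u)$ be the set of marked vertices of $B(u)$ that lie in the block of $u$. However large $B(u)$ is, the algorithm only has to guess which members of $L(u)$ to leave out of a conditioning set.

> **Algorithm 1: Refinement by degree**
>
> Run Phase 1. Set $k=0$, with all vertices unmarked. While an unmarked vertex exists, apply the first applicable rule.
>
> 1. Choose an unmarked $u$ with $|B(u)|\le k$. Test $u\perp v\mid Z$ for all $v\in B(u)$ and $Z\subseteq B(u)\setminus\{v\}$. If there is a witness, apply Split to one. Otherwise mark $u$.
> 2. Choose an unmarked $u$ with $|L(u)|\le k$ such that this rule has not yet been applied to the tuple $(u,B(u),L(u),k)$. For each of the first $k+1$ vertices $v$ of $B(u)$ and each $C\subseteq L(u)$, test $u\perp v\mid B(u)\setminus(C\cup\{v\})$. If a witness is found, apply Split to one.
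> 3. Increase $k$ by one.
>
> Return $\widehat G$.

**Theorem 4.** *Algorithm 1 learns every LWF CG with $O(n^2+mb+n\Delta2^\Delta)$ tests. All tests after Phase 1 have order at most $b$.*

**Proof.** A vertex is marked only when it has no witness, so marked vertices are clean. By Lemma 3, the output is correct if the algorithm stops.

If $y\in L(u)$, then $u\in B(y)$ because they share a block. As $y$ is clean, it is adjacent to $u$ in $G$. Thus $L(u)$ is exactly the set of marked vertices in the block of $u$ that are adjacent to $u$ in $G$. In particular, $|L(u)|\le\Delta$.

*The value of $k$ never exceeds $\Delta$.* Suppose Rule 3 is reached with $k=\Delta$. Choose an unmarked vertex $u$ with no unmarked descendant, say $u\in V_i$, and put $C=B(u)\cap de(u)$. The vertices of $C$ are marked and lie in $V_i$, so $C\subseteq L(u)$.

Since Rule 1 does not apply, $|B(u)|>\Delta$. Some $v$ among the first $\Delta+1$ vertices of $B(u)$ is therefore nonadjacent to $u$ in $G$. Then $v\notin L(u)$, and so $v\notin de(u)$. The set $X=W_i\setminus de(u)$ is ancestral and contains $u,v$, and $\mathbf{Mb}_X(u)=bd(u)$. Lemma 1(a) gives
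$$u\perp v\mid B(u)\setminus(C\cup\{v\}).$$
Since Rule 2 does not apply, it was applied earlier to the present tuple $(u,B(u),L(u),k)$. That application found a witness and made $B(u)$ strictly smaller. This is impossible, as blankets never grow.

*Cost of Rule 1.* Successive applications to a fixed $u$ have strictly decreasing values of $|B(u)|\le\Delta$. They use at most $\sum_{j\le\Delta}j2^{j-1}\le\Delta2^\Delta$ tests.

*Cost of Rule 2.* An application to $u$ uses at most $(\Delta+1)2^{|L(u)|}$ tests. As $|L(u)|\le k$, the first applications to $u$ at each value of $k$ use at most $2(\Delta+1)2^\Delta$ tests together. At every other application, $B(u)$ or $L(u)$ has changed since the preceding application to $u$.

Among the vertices adjacent to $u$ in $G$, let $\alpha$ count those outside its block, and let $\beta$ count the unmarked ones inside its block. The number $\alpha$ never decreases, and $\beta$ never increases. If neither changes, then $L(u)$ is unchanged, and so is $B(u)$ by Lemma 2. The remaining applications therefore have distinct values of $\alpha-\beta$. Moreover,
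$$|L(u)|=\deg(u)-\alpha-\beta\le\Delta-|\alpha-\beta|.$$
Their total cost is at most $(\Delta+1)\sum_{j\in\mathbb Z}2^{\Delta-|j|}=3(\Delta+1)2^\Delta$.

These arguments also show that each rule is applied finitely often. Summing over $u$ and adding the costs of Phase 1 and Lemma 2 proves the bound. Rules 1 and 2 condition only on subsets of blankets, which gives the claim about orders. ∎

### 5.2 Refinement by Connectivity

When degrees are large, there are too many subsets of $L(u)$. We instead use the atoms of the moral graph to locate a pair of spouses with few candidate separating sets.

The following procedure works on a block $V_i$. All adjacencies and components in it refer to $M=M_{W_i}$.

> **Search$(i,k)$**
>
> For each atom $A$ of $M$, each $u\in A\cap V_i$ and each $v\in A\cap B(u)$, do the following.
>
> 1. Let $N$ be the set of vertices adjacent to both $u$ and $v$. Consider the components of $M-(N\cup\{u,v\})$ that are disjoint from $A$ and adjacent to both $u$ and $v$. Let $I$ consist of one vertex from each such component, together with all of $N\setminus A$. If $|I|>k$, skip this choice of $(A,u,v)$. Otherwise put $t=k-|I|$.
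> 2. Start with $K=N\cap A$. While $K$ is not complete, take its first nonadjacent pair and branch on which of the two vertices to delete. Discard branches that need more than $t$ deletions.
> 3. Start with $\mathcal S=\{A\}$. For each complete set $K$ reached after $h\le t$ deletions, add to $\mathcal S$ all sets $\{u,v\}\cup(K\setminus F)$ such that
> $$F\subseteq K,\qquad |F|\le t-h,\qquad\text{and}\qquad\bigl(|F|\le1\text{ or }|K|\le k\bigr).$$
> 4. For each $S\in\mathcal S$ and $J\subseteq I$, put $\Sigma=(A\setminus S)\cup J$. Let $R_\Sigma$ be the union of the components of $M-\bigl((N\setminus\Sigma)\cup\{u,v\}\bigr)$ that meet $\Sigma$. Test
> $$u\perp v\mid B(u)\setminus(R_\Sigma\cup\{v\}).$$
>
> Return the first witness found, if there is one.

**Lemma 5.** *Search$(i,k)$ uses at most $n^3(3^k+n2^k)$ tests. If some vertex of $V_i$ is not clean and $k\ge\kappa(G_{W_i})$, it returns a witness.*

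The proof is in Appendix A.

> **Algorithm 2: Refinement by connectivity**
>
> Run Phase 1 and set $i=1$. While $i$ is at most the number of blocks, do the following.
>
> 1. Compute $M_{W_i}$ by testing $x\perp y\mid(\mathbf{Mb}(x)\cap W_i)\setminus\{y\}$ for all $x\in W_i$ and $y\in\mathbf{Mb}(x)\cap W_i$, and joining the dependent pairs.
> 2. Let $H$ be the undirected graph on $W_i$ with an edge $xy$ whenever $y\in B(x)$.
> 3. Run Search$(i,k)$ for $k=0,1,\dots,\kappa(H)$, stopping at the first witness.
> 4. If a witness was found, apply Split and keep the value of $i$. Otherwise increase $i$ by one.
>
> Return $\widehat G$.

**Theorem 6.** *Algorithm 2 learns every LWF CG with*
$$O(3^\kappa n^4+2^\kappa n^5)$$
*tests and in time $3^\kappa n^{O(1)}$. All tests after Phase 1 have order at most $b$.*

**Proof.** Step 1 is correct by Lemma 1(a). We show by induction that all vertices in blocks before $V_i$ are clean, and that Search is never called with $k>\kappa$. The graph $H$ always contains the skeleton of $G_{W_i}$.

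Suppose all vertices of $V_i$ are clean. Then $H$ equals this skeleton, so $\kappa(H)\le\kappa$. No vertex of $V_i$ has a witness, and $i$ is increased.

Suppose some vertex of $V_i$ is not clean. Since $\kappa(H)\ge\kappa(G_{W_i})$, Lemma 5 gives a witness at some $k\le\kappa(G_{W_i})\le\kappa$. The resulting Split leaves the earlier blocks unchanged. This completes the induction.

There are at most $n-1$ Splits and $n$ increases of $i$. Thus the algorithm stops after fewer than $2n$ iterations, and Lemma 3 shows that its output is correct.

Summing Lemma 5 over $k\le\kappa$ gives $O(3^\kappa n^3+2^\kappa n^4)$ tests per iteration. All other steps use $O(n^3)$ tests in total. The atoms are computable in polynomial time by (F3), and $\kappa(H)$ is computable by maximum flows. Each branching tree in Search has at most $2^{k+1}$ nodes, and each test is prepared in polynomial time. Apart from Phase 1 and Split, every conditioning set is a subset of a blanket. ∎

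**Remark 7.** Suppose the skeleton is known to have no clique with more than $\omega$ vertices. The set $F$ used in Appendix A is a clique of the skeleton, so Search may also require $|F|\le\omega$. Each of its at most $2^t$ branches then contributes at most $n^\omega$ sets. For fixed $\omega$, the bound in Theorem 6 becomes $2^\kappa n^{O(1)}$.

## 6 LOWER BOUNDS

Our lower bounds allow adaptive, randomized algorithms. By (F2), every graph below is realized by a faithful distribution. We use a standard counting argument.

**Lemma 8.** *Let $\mathcal F$ be a family of pairwise nonequivalent CGs on $V$, and let $G_*$ be a CG on $V$. Suppose that, for each test, at most one member of $\mathcal F$ answers differently from $G_*$. If an algorithm makes at most $q$ tests and learns each member of $\mathcal F$ with probability at least $2/3$, then $q\ge\frac23|\mathcal F|-1$.*

**Proof.** Fix the random choices and run the algorithm for at most $q$ tests with the answers of $G_*$. All but at most $q$ members of $\mathcal F$ produce this same run, and its output is correct for at most one of them. So the algorithm succeeds on at most $q+1$ members. Now average over the random choices. ∎

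**Theorem 9.** *Let $H$ be any undirected graph. An algorithm that learns every LWF CG with skeleton contained in $H$, with probability at least $2/3$, needs at least $\frac23\,2^{\kappa(H)}-1$ tests in the worst case. This holds even if $H$ is known and tests $X\perp Y\mid Z$ may involve arbitrary disjoint sets.*

**Proof.** Let $k=\kappa(H)$. We may assume $k\ge1$. Choose paths $\pi_1,\dots,\pi_k$ between two vertices $u,v$ with nonempty disjoint interiors.

For $I\subseteq\{1,\dots,k\}$, let $G^I$ have exactly the edges of these paths. For $i\in I$, direct the two end edges of $\pi_i$ into its interior. Leave all other edges undirected. Then $G^I$ is a CG whose complexes are exactly the $\pi_i$ with $i\in I$. By (F1), these $2^k$ graphs are pairwise nonequivalent. Let $G_*$ be the undirected graph formed by all the paths and the edge $u-v$. Vertices off the paths are isolated in all these graphs.

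Fix a test $X\perp Y\mid Z$ and put $O=X\cup Y\cup Z$. Let $I_O$ be the set of indices $i$ for which the interior of $\pi_i$ avoids $O$. We show that $G^I$ and $G_*$ give the same answer whenever $I\ne I_O$.

This is immediate if $O$ contains only isolated vertices, so assume otherwise. Let $M$ be the moral graph of $An(O)$ in $G^I$. Disregarding the isolated vertices, there are two cases.

**Case 1:** $I\not\subseteq I_O$. Then $An(O)$ contains a complex with ends $u,v$, so $M$ contains the edge $uv$. Thus $M$ is $G_*$ with the interiors of the paths indexed by $I\cap I_O$ deleted.

**Case 2:** $I\subsetneq I_O$. Then $M$ is $G_*$ with the edge $uv$ and the interiors of the paths indexed by $I$ deleted. It retains a path $\pi_j$ with $j\in I_O\setminus I$.

Call the edge $uv$ and the paths indexed by $I_O$ *free connections*. Their interiors avoid $O$. In both cases, $M$ arises from $G_*$ by deleting free connections while retaining at least one. A path from $X$ to $Y$ in $G_*$ that avoids $Z$ can be rerouted through a retained free connection wherever it uses a deleted one. Hence $Z$ separates $X$ from $Y$ in $M$ exactly when it does so in $G_*$. Lemma 8 completes the proof. ∎

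For $H=K_{2,n-2}$, this gives $\Omega(2^n)$ tests. The graphs in the proof then have at most two parents per vertex, and their skeleton is planar, triangle-free and of treewidth two. In contrast, $O(n^2)$ tests suffice for DAGs of in-degree two (Mokhtarian et al., 2021), and also for Markov networks.

**Corollary 10.** *Let $\mathcal H$ be a class of undirected graphs closed under edge deletion, and let $\kappa_n$ be the maximum of $\kappa(H)$ over its $n$-vertex members. Let $q_n$ be the optimal worst-case number of tests for learning $n$-vertex LWF CGs with skeleton in $\mathcal H$. Then*
$$\tfrac23\,2^{\kappa_n}-1\le q_n\le O(3^{\kappa_n}n^5).$$
*In particular, $q_n$ is polynomially bounded if and only if $\kappa_n=O(\log n)$. If $\mathcal H$ has bounded clique size, the upper bound improves to $2^{\kappa_n}n^{O(1)}$.*

**Proof.** Apply Theorem 9 to a member attaining $\kappa_n$, and use Theorem 6 and Remark 7. ∎

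For the degree, the relevant lower bound already holds for DAGs. The argument is essentially that of Mokhtarian et al. (2021, 2025); see also Zhang et al. (2024). We include it to compare with Theorem 4.

**Proposition 11.** *For $1\le\Delta<n$, learning LWF CGs of maximum degree at most $\Delta$ requires $\Omega(n^2+n\Delta2^\Delta)$ tests between single vertices.*

**Proof.** For the first term, apply Lemma 8 to the graphs with one edge, with $G_*$ edgeless.

For the second, let $G_*$ consist of $\lfloor n/(\Delta+1)\rfloor$ disjoint complete DAGs on $\Delta+1$ vertices, together with isolated vertices. Choose one of these cliques $K$, a pair $\{u,v\}\subseteq K$, and a set $S\subseteq K\setminus\{u,v\}$. Orient $K$ in the order $S$, $u$, $v$, remaining vertices, and delete the edge $uv$. The only answers that change are those to tests $u\perp v\mid Z$ with $Z\cap K=S$. Lemma 8 applies to this family, whose size is
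$$\left\lfloor\frac n{\Delta+1}\right\rfloor\binom{\Delta+1}2\,2^{\Delta-1}\ge\frac{n\Delta2^\Delta}8.\qquad∎$$

The only additional term in Theorem 4 is $mb\le n^2\Delta/2$. It is absorbed by the lower bound when $\Delta$ is bounded or $2^\Delta\ge n$. Otherwise it is at most $n^2\log_2n$.

## 7 DISCUSSION AND CONCLUSION

Large Markov blankets do not by themselves force a learner to make many tests. For classes of skeletons closed under edge deletion, the only obstacle to polynomial learning is a pair of vertices joined by many disjoint paths. Each such path may independently be undirected or a complex, and a single test can check only one combination of these choices.

Two quantitative gaps remain. For unbounded clique size, the optimal base of the exponential in $\kappa$ lies between $2$ and $3$. For the degree bound, we do not know whether the term $mb$ can be removed. Our guarantees assume faithfulness and correct test answers, as does that of MbLWF. The behavior of blanket refinement on finite samples is a separate question that we have not studied.

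## Appendix A: Correctness of the Search Procedure

We prove Lemma 5. Write $W=W_i$ and $M=M_W$. Throughout this appendix, "clean" means clean in $W$, and parents, spouses and descendants are taken in $G_W$. For $Q\subseteq W$, let $\partial Q$ be the set of vertices outside $Q$ that are adjacent to $Q$ in $M$.

Suppose some vertex of $V_i$ is not clean. Descendants of vertices in $V_i$ lie in $V_i$. We can therefore choose a chain component $T\subseteq V_i$ that contains a vertex that is not clean, but whose descendants are all clean. Let $D$ be the set of descendants of $T$, and let $P$ be the set of parents of $T$. The set $P$ is complete in $M$.

Call $(u,v)$ a *good pair* if $u\in T$ and $v$ is a spouse of $u$. Let $U$ be the set of all vertices that occur in good pairs. Then $U$ is nonempty and disjoint from $D$. For a good pair, let $R(u,v)$ be the union of the components $Q$ of $M[D]$ with $u,v\in\partial Q$.

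**Lemma 12.**

*(a) For every component $Q$ of $M[D]$, the set $\partial Q$ is complete in $M$ and meets $T$.*

*(b) $\partial(T\cup D)\subseteq P\cup U$.*

*(c) For every good pair, $u\perp v\mid B(u)\setminus(R(u,v)\cup\{v\})$.*

**Proof.** The vertices of $D$ are clean, so all edges of $M$ incident to $D$ belong to the skeleton. The set $D$ is closed under taking children and neighbors. Hence so is each component $Q$ of $M[D]$, and every edge between $\partial Q$ and $Q$ is an arrow into $Q$.

(a) Let $y,y'\in\partial Q$ be distinct and nonadjacent in $G$. A shortest path between them with interior in $Q$ is induced, and its end edges point inward. By (O), it contains a complex. The ends of this complex are not clean, so they lie outside $Q$ and must be $y,y'$. Thus $y,y'$ are adjacent in $M$.

Next, take a partially directed path from $T$ to $Q$. It stays in $T$ until its first arrow and in $D$ afterwards. The part in $D$ is connected, so it lies in $Q$. Hence $\partial Q$ meets $T$.

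(b) A vertex adjacent in $M$ to a vertex of $T$ is its neighbor, child, parent or spouse. It lies in $T$, $D$, $P$ or $U$, respectively. By (a), a vertex of $\partial Q$ either lies in $T$ or is adjacent in $M$ to a vertex of $T$. So the same conclusion holds for it.

(c) The set $X=W\setminus R(u,v)$ is ancestral and contains $u,v$. A chain component with both $u$ and $v$ as parents lies in $D$, within a component $Q$ with $u,v\in\partial Q$. It is therefore disjoint from $X$. Thus $v\notin\mathbf{Mb}_X(u)$, and Lemma 1(a) applies in $X$. ∎

Paths in $M$ need not be paths of the skeleton, so $\kappa$ does not bound the connectivity of $M$. The next lemma selects a good pair for which this difficulty is confined to one atom.

**Lemma 13.** *There are a good pair $(u,v)$ and an atom $A\supseteq\{u,v\}$ of $M$ with the following property. If $Y\subseteq W\setminus A$ is connected in $M$ and $u,v\in\partial Y$, then all vertices of $Y$ are clean.*

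**Proof.** Root an atom tree of $M$ at an atom containing $P$. For a vertex $y$, let $\operatorname{top}(y)$ be the atom containing $y$ that is closest to the root, and let $d(y)$ be its depth. Choose $x\in U$ with $d(x)$ maximum. Let $(u,v)$ be a good pair containing $x$, let $x'$ be its other vertex, and put $A=\operatorname{top}(x)$.

Some atom $A'$ contains the edge $xx'$ of $M$. Both $A$ and $\operatorname{top}(x')$ lie on the path from $A'$ to the root. Since $d(x')\le d(x)$, the atom $A$ lies between $A'$ and $\operatorname{top}(x')$. By the subtree property, $x'\in A$.

Let $Y$ be as in the statement. As $Y$ is connected and every edge lies in an atom, the atoms meeting $Y$ form a subtree. This subtree does not contain $A$. Since $x\in\partial Y$, it contains an atom containing $x$, which must lie strictly below $A$. The whole subtree therefore lies strictly below $A$, and $d(y)>d(x)$ for every $y\in Y$. By the choices of $x$ and of the root,
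$$Y\cap(U\cup P)=\varnothing.$$

The connected set $Y$ is adjacent to $u\in T$ and, by Lemma 12(b), avoids $\partial(T\cup D)$. Hence $Y\subseteq(T\cup D)\setminus U$. The vertices of $D$ are clean, and so are those of $T\setminus U$. ∎

**Proof of Lemma 5.** *Number of tests.* Fix $(A,u,v)$ with $|I|\le k$. Consider a branch that reaches a complete set $K$ after $h\le t$ deletions. If $|K|>k$, it contributes at most $|K|+1\le n-1$ sets to $\mathcal S$. If $|K|\le k$, it contributes at most
$$\sum_{j\le t-h}\binom kj\le2^{t-h}\sum_{j=0}^k\binom kj2^{-j}=2^{t-h}(3/2)^k$$
sets. In either case, its contribution is at most $2^{t-h}\bigl(n-1+(3/2)^k\bigr)$.

The depths of the leaves of a binary tree satisfy $\sum2^{-h}\le1$. Including the set $A$ itself, we obtain
$$|\mathcal S|\le2^t\bigl(n+(3/2)^k\bigr).$$
There are $2^{|I|}=2^{k-t}$ choices of $J$, so Step 4 makes at most $n2^k+3^k$ tests. By (F3), there are at most $n^3$ triples $(A,u,v)$.

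*A witness is found.* Assume that some vertex of $V_i$ is not clean and that $k\ge\kappa(G_W)$. Take $(A,u,v)$ from Lemma 13. Search considers this triple unless it has already found a witness. Let $N$ and $I$ be as in Step 1, and put $R=R(u,v)$. By Lemma 12(c), it suffices to show that Step 4 generates $R_\Sigma=R$.

For every component $Q$ of $M[R]$, the set $\partial Q$ is complete, contains $u,v$, and avoids $R$. Consequently,
$$\partial Q\subseteq(N\setminus R)\cup\{u,v\}.\tag{2}$$

**Step 1 does not skip this triple.** By Lemma 13, each vertex of $N\setminus A$ is clean, and so are all vertices of each component represented in $I$. Every element of $I$ thus supplies a path from $u$ to $v$ in the skeleton, through that vertex or that component. Each vertex of $R\cap N\cap A$ is also clean and supplies a path of length two. All these paths have nonempty disjoint interiors, so
$$|I|+|R\cap N\cap A|\le\kappa(G_W)\le k.\tag{3}$$

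**The set $S=A\setminus R$ belongs to $\mathcal S$.** This is immediate if $A\cap R=\varnothing$. Otherwise, let $Q$ be a component of $M[R]$ meeting $A$. Since $A$ is prime and $\partial Q$ is complete, $A\setminus\partial Q$ is connected. It meets $Q$ and avoids $\partial Q$, so it lies in $Q$. Hence $S=A\cap\partial Q$. This set is complete and contains $u,v$, and (2) gives $S\setminus\{u,v\}\subseteq N\cap A$.

Every nonadjacent pair in $N\cap A$ therefore has a member in $R$. Follow a branch of Step 2 that always deletes such a member. By (3), this branch is not discarded. It ends after $h$ deletions at a complete set $K\supseteq S\setminus\{u,v\}$. Put $F=K\cap R$. Then
$$S=\{u,v\}\cup(K\setminus F),\qquad h+|F|=|R\cap N\cap A|\le t.$$
The vertices of $F$ are clean, and $K\cup\{u,v\}$ is complete in $M$. So each vertex of $F$ is adjacent in the skeleton to all other vertices of $K\cup\{u,v\}$. If $F$ contains two vertices, they are joined in the skeleton by $|K|$ paths of length two, and hence $|K|\le k$. Thus $F$ meets all conditions of Step 3.

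**Step 4 generates $R$.** Take $S=A\setminus R$ and $J=I\cap R$, so that $\Sigma=(A\cup I)\cap R$. Since $N\subseteq A\cup I$, we have $N\setminus\Sigma=N\setminus R$. By (2), every component $Q$ of $M[R]$ is a component of
$$M-\bigl((N\setminus\Sigma)\cup\{u,v\}\bigr).$$
If $Q$ meets $A\cup N$, then it meets $\Sigma$. Otherwise, $Q$ is a component of $M-(N\cup\{u,v\})$ that avoids $A$ and is adjacent to both $u$ and $v$. Its representative then lies in $J$. So $\Sigma$ meets every component of $M[R]$. As $\Sigma\subseteq R$, we conclude that $R_\Sigma=R$. ∎
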